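\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\tp}{\mathrm{T}}
\providecommand{\rmd}{\mathrm{d}}
\providecommand{\R}{\mathbb{R}}
\providecommand{\Sph}{\mathbb{S}}
\providecommand{\Cone}{\mathcal{C}^{1}}
\providecommand{\Ctwo}{\mathcal{C}^{2}}
\providecommand{\xstar}{x^{*}}
\providecommand{\stheta}{\theta^{*}}
\providecommand{\asm}[1]{\textnormal{(#1)}}

\begin{document}

\title{Convergence of the Continuous Time Trajectories of Isotropic Evolution Strategies: A Short Proof by Integration along Rays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
\textit{Information-Geometric Optimization (IGO)} models a rank-based search algorithm by an ordinary differential equation for the parameters of its sampling distribution. For isotropic Gaussian distributions, Akimoto, Auger and Hansen showed that the solutions converge globally on monotonic transformations of convex quadratic functions, and locally near nondegenerate minima of monotonic transformations of $\Ctwo$ functions.

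In this paper we give a short and self-contained proof of both results. We use a Lyapunov function whose derivative splits into integrals over the rays issued from the optimum, and we find its sign by integrating by parts on each ray. No correlation inequality and no quadratic approximation of the vector field are needed. The argument requires only a positive slope along the rays, so it also covers degenerate minima with this property and all differentiable convex functions with a unique minimum point.
\end{abstract}

\section{Introduction}

An Evolution Strategy (ES) minimizes a function by drawing points from a Gaussian distribution, ranking them, and moving the distribution towards the better ones. A convergence proof has to follow the mean and the variance together: the variance should vanish, but not before the mean has found an optimum.

Information-Geometric Optimization (IGO) \cite{Ollivier2017} gives a deterministic form to this problem. With an infinite population and infinitesimal learning rates, the parameters obey an ordinary differential equation (ODE). For Gaussian distributions with mean $m$ and covariance matrix $vI_d$, its solutions form the \textit{ES-IGO-flow}, which models the one-variance versions of the rank-$\mu$ update CMA-ES \cite{Hansen2003} and of xNES \cite{Glasmachers2010}.

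Akimoto, Auger and Hansen \cite{AAH2012} established two theorems on this flow: global convergence on convex quadratic functions, and local convergence to a nondegenerate minimum $\xstar$ of a $\Ctwo$ function, both up to monotonic transformations. Their proof, given partly in outline, uses the Lyapunov function $\norm{m-\xstar}^2+d\,v$ and has four steps.
\begin{enumerate}
\item Lyapunov's theorem is extended to boundary points, under an extra condition that confines trajectories to compact sets.
\item This condition is verified by linearizing the objective at non-critical points.
\item On quadratic functions, the decrease of the Lyapunov function is derived from a strict correlation inequality that extends a result in \cite{Thorisson2000}.
\item On $\Ctwo$ functions, the vector field is approximated by that of the quadratic model.
\end{enumerate}
This is the only proof of both theorems that we know of. Glasmachers \cite{Glasmachers2012} also treated the flow on convex quadratic functions, and Beyer \cite{Beyer2014} studied Gaussian IGO-flows further. More recent works concern discrete time. An ODE method yields geometric convergence of a simplified isotropic ES in \cite{AAH2022}. Kimura and Akimoto \cite{Kimura2026} use a sharpened Chebyshev correlation inequality from that paper to analyze full covariance adaptation on quadratic functions. Gissler \cite{Gissler2026} obtains local linear convergence of a stochastic ES by coupling it with the same algorithm on the quadratic model.

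In this paper we double the relative weight of the variance and work with
\[
V(m,v)=\tfrac12\norm{m-\xstar}^2+d\,v\enspace.
\]
With this choice, the time derivative of $V$ is $v$ times the rate at which the expected weight of a sample changes when the sample is dilated about $\xstar$. Moving a point away from $\xstar$ makes it worse, so $V$ decreases. This observation replaces step~3. It makes no use of a quadratic structure, so step~4 gives way to a bound on a Gaussian tail. We keep from \cite{AAH2012} the Lyapunov approach and the idea of linearizing, which also appears in \cite{Kimura2026}. However, we linearize only at times when the variance reaches a new minimum, and then the confinement condition of steps~1 and~2 is not needed. Both theorems follow under the original assumptions on the weights, for a larger class of objective functions.

Section~\ref{sec:flow} sets up the flow. Section~\ref{sec:stab} reduces stability to the decrease of $V$. Section~\ref{sec:conv} proves this decrease and the two theorems.

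\paragraph*{\bf Notation.}
We write $\norm{\cdot}$ for the Euclidean norm, $\Sph$ for the unit sphere of $\R^d$, $\rmd u$ for its surface measure (the counting measure if $d=1$) and $|\Sph|$ for its total mass. The parameter space is $\Theta=\R^d\times(0,\infty)$. For $\theta=(m,v)\in\Theta$, the distribution $\mathcal{N}(m,vI_d)$ is denoted by $P_\theta$ and its density by
\[
p_\theta(x)=(2\pi v)^{-d/2}\exp\bigl(-\norm{x-m}^2/(2v)\bigr)\enspace.
\]
The standard normal distribution on $\R^d$ is $P_d$, and $\Phi$ is the distribution function of $P_1$. The class $\mathcal{C}^k$ consists of the $k$ times continuously differentiable functions $\R^d\to\R$.

\section{The ES-IGO-flow}\label{sec:flow}

Throughout, the objective is $f=g\circ h$, where $g:\R\to\R$ is strictly increasing and $h\in\Cone$. Given $w:[0,1]\to\R$, a point $x$ receives the weight
\begin{equation}\label{eq:W}
W_\theta(x)=w\bigl(P_\theta[y:f(y)\leq f(x)]\bigr)=w\bigl(P_\theta[y:h(y)\leq h(x)]\bigr)\enspace,
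\end{equation}
so $g$ plays no further role. The ES-IGO ODE on $\Theta$ is
\begin{equation}\label{eq:ode}
\frac{\rmd\theta}{\rmd t}=F(\theta)=
\begin{bmatrix}F_m(\theta)\\ F_v(\theta)\end{bmatrix}
=\int W_\theta(x)\begin{bmatrix}x-m\\ \norm{x-m}^2/d-v\end{bmatrix}p_\theta(x)\,\rmd x\enspace.
\end{equation}
The two assumptions of \cite{AAH2012} on the weight function are in force in the whole paper:

\smallskip
\noindent\asm{B1}: $w$ is Lipschitz continuous and non-increasing, and $w(0)>w(1)$;\\
\asm{B2}: $\alpha:=\frac1d\int w(\Phi(z))\,(z^2-1)\,P_1(\rmd z)>0$.
\smallskip

Adding a constant to $w$ changes neither $F$ nor $\alpha$, since in both integrals the weight multiplies a centered variable. Multiplying $w$ by a positive constant preserves \asm{B2} and only rescales time. We may therefore assume that
\[
w(0)=1,\quad w(1)=0,\qquad\text{hence}\qquad 0\leq W_\theta\leq1,\quad \bar w:=\int_0^1w(q)\,\rmd q\in(0,1)\enspace.
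\]

Suppose that the level sets of $h$ have Lebesgue measure zero. For $X\sim P_\theta$, the distribution function $Q$ of $h(X)$ is then continuous, and so $Q(h(X))$ is uniform on $[0,1]$. Since $W_\theta=w\circ Q\circ h$, in this case
\begin{equation}\label{eq:mean}
W_\theta\text{ is continuous on }\R^d\qquad\text{and}\qquad\int W_\theta\,\rmd P_\theta=\bar w\enspace.
\end{equation}

For completeness we include the routine proof that the flow is well defined, which follows the same lines as in \cite{AAH2012}.

\begin{proposition}[Existence and Uniqueness]\label{prop:exist}
The field $F$ is locally Lipschitz on $\Theta$. Every $\theta(0)\in\Theta$ determines exactly one solution $\theta:[0,\infty)\to\Theta$ of \eqref{eq:ode}.
\end{proposition}
\begin{proof}
On a compact convex set $K\subset\Theta$, both $p_\theta(x)$ and $\norm{\nabla_\theta p_\theta(x)}$ are at most $Ce^{-\norm{x}^2/C}$ for some $C>0$. Thus $\theta\mapsto P_\theta[E]$ is Lipschitz on $K$ uniformly over measurable sets $E$, and $\theta\mapsto W_\theta(x)$ is Lipschitz on $K$ uniformly in $x$. The integrand in \eqref{eq:ode} then has a Lipschitz constant on $K$ that is integrable in $x$, so $F$ is Lipschitz on $K$. The Picard--Lindel\"of theorem gives a unique maximal solution. Because $|F_v|\leq2v$ and $\norm{F_m}\leq\sqrt{d\,v}$, it stays in a compact subset of $\Theta$ on bounded time intervals, and hence exists for all $t\geq0$.
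\qed\end{proof}

\section{Stability of Boundary Points}\label{sec:stab}

The expected limit $\stheta=(\xstar,0)$ lies on the boundary of $\Theta$. As in \cite{AAH2012}, its stability refers to solutions that start inside $\Theta$.

\begin{definition}[Stability]
The point $\stheta$ is \emph{stable} if for each $\varepsilon>0$ there is $\delta>0$ such that solutions with $\norm{\theta(0)-\stheta}\leq\delta$ satisfy $\norm{\theta(t)-\stheta}\leq\varepsilon$ for all $t\geq0$. A stable point is \emph{locally asymptotically stable} if all solutions starting sufficiently near it converge to it, and \emph{globally asymptotically stable} if all solutions do.
\end{definition}

The first lemma locates the mean when the variance collapses. It is the only place where \asm{B2} is used.

\begin{lemma}\label{lem:slope}
If a solution satisfies $\inf_{t\geq0}v(t)=0$, then there are times $t_n\to\infty$ such that $v(t_n)\to0$ and every accumulation point of $(m(t_n))$ is a critical point of $h$.
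\end{lemma}
\begin{proof}
For $n\geq2$, let $t_n$ be the first time at which $v(t)=v(0)/n$, and write $\theta_n=(m_n,v_n)=\theta(t_n)$. Then $t_n\to\infty$ because $v$ is positive and continuous, and $F_v(\theta_n)\leq0$ because $v(t)>v_n$ for $t<t_n$.

Suppose that, along a subsequence, $m_n\to\bar x$ with $a:=\nabla h(\bar x)\neq0$. Rotate the coordinates so that $a$ is a positive multiple of the first basis vector. By the mean value theorem,
\[
h_n(z):=\bigl(h(m_n+\sqrt{v_n}\,z)-h(m_n)\bigr)/\sqrt{v_n}\longrightarrow\norm{a}\,z_1\qquad\text{for all }z\in\R^d\enspace.
\]
So the indicator of $h_n(y)\leq h_n(z)$ tends to that of $y_1\leq z_1$ whenever $y_1\neq z_1$. Substitute $x=m_n+\sqrt{v_n}\,z$ in \eqref{eq:ode} and apply dominated convergence, first in $y$ and then in $z$:
\begin{align*}
\frac{F_v(\theta_n)}{v_n}
&=\int w\bigl(P_d[y:h_n(y)\leq h_n(z)]\bigr)\Bigl(\frac{\norm{z}^2}{d}-1\Bigr)P_d(\rmd z)\\
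&\longrightarrow\frac1d\sum_{i=1}^d\int w(\Phi(z_1))\,(z_i^2-1)\,P_d(\rmd z)=\alpha>0\enspace,
\end{align*}
where the terms with $i\geq2$ vanish by independence. This contradicts $F_v(\theta_n)\leq0$.
\qed\end{proof}

Recall that $V(\theta)=\frac12\norm{m-\xstar}^2+d\,v$. Its derivative along the flow is the continuous function $\dot V(\theta)=(m-\xstar)^\tp F_m(\theta)+d\,F_v(\theta)$.

\begin{lemma}\label{lem:stab}
Let $c>0$. Suppose that $\dot V<0$ on $\{\theta\in\Theta:V(\theta)\leq c\}$ and that $\nabla h(x)\neq0$ for $0<\norm{x-\xstar}\leq\sqrt{2c}$. Then $\stheta=(\xstar,0)$ is locally asymptotically stable. If the hypotheses hold for every $c>0$, it is globally asymptotically stable.
\end{lemma}
\begin{proof}
The sets $\{V<c'\}$, $c'>0$, form a neighborhood basis of $\stheta$ in $\overline\Theta$. It thus suffices to show that $V$ decreases to $0$ along each solution with $V(\theta(0))<c$.

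Since $V$ decreases as long as $V\leq c$, it decreases for all time. If $\inf_tv(t)$ were positive, the solution would stay in a compact subset of $\{\theta\in\Theta:V(\theta)\leq c\}$. There $\dot V$ has a negative maximum, which is incompatible with $V\geq0$. So Lemma~\ref{lem:slope} applies. The points $m(t_n)$ lie in the closed ball of radius $\sqrt{2c}$ around $\xstar$, where their only possible accumulation point is $\xstar$. Hence $V(\theta(t_n))\to0$, and $V(\theta(t))\to0$ by monotonicity.
\qed\end{proof}

\section{Convergence of the ES-IGO-flow}\label{sec:conv}

It remains to show that $\dot V<0$. We derive this from the condition
\begin{equation}\label{eq:radial}
(x-\xstar)^\tp\nabla h(x)>0\enspace,
\end{equation}
which says that $h$ has positive slope at $x$ along the ray from $\xstar$. In all computations we translate the coordinates so that $\xstar=0$. By \eqref{eq:ode},
\begin{equation}\label{eq:Vdot}
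\dot V(\theta)=\int W_\theta(x)\bigl(x^\tp(x-m)-d\,v\bigr)p_\theta(x)\,\rmd x\enspace.
\end{equation}
For a direction $u\in\Sph$ and $s\geq0$, put
\[
\omega_u(s)=W_\theta(su)\qquad\text{and}\qquad k_u(s)=s^d\,p_\theta(su)\enspace.
\]
Differentiation gives, with $x=su$,
\begin{equation}\label{eq:k}
-v\,k_u'(s)=\bigl(x^\tp(x-m)-d\,v\bigr)\,p_\theta(x)\,s^{d-1}\enspace.
\end{equation}
In polar coordinates, \eqref{eq:Vdot} therefore reads
\begin{equation}\label{eq:rays}
\dot V(\theta)=-v\int_\Sph I(u)\,\rmd u\ ,\qquad I(u)=\int_0^\infty\omega_u(s)\,k_u'(s)\,\rmd s\enspace.
\end{equation}
Where $h$ increases along the ray, $\omega_u$ is non-increasing by \eqref{eq:W}, so the Stieltjes measure $-\rmd\omega_u$ is non-negative. Both theorems come from integrating $I(u)$ by parts. They contain Theorems~1 and~2 of \cite{AAH2012}, respectively.

\begin{theorem}\label{thm:global}
Assume \asm{B1} and \asm{B2}. Let $f=g\circ h$ with $g$ strictly increasing. Let $h(x)=(x-\xstar)^\tp A(x-\xstar)/2$ with $A$ symmetric positive definite or, more generally, let $h\in\Cone$ satisfy \eqref{eq:radial} for all $x\neq\xstar$. Then $(\xstar,0)$ is globally asymptotically stable. In particular, every solution of \eqref{eq:ode} converges to it.
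\end{theorem}
\begin{proof}
The quadratic function satisfies \eqref{eq:radial}, as $x^\tp\nabla h(x)=x^\tp Ax$. Under \eqref{eq:radial}, each ray meets a level set of $h$ at most once, so the level sets have measure zero and \eqref{eq:mean} holds. Fix $\theta\in\Theta$. Since $k_u$ vanishes at $0$ and at $\infty$,
\[
I(u)=\int_0^\infty k_u\,(-\rmd\omega_u)\geq0\enspace.
\]
As $\omega_u$ is continuous and $k_u>0$ on $(0,\infty)$, equality forces $\omega_u$ to be constant, equal to $W_\theta(0)=w(0)=1$. This cannot hold for almost every $u$, because $\int W_\theta\,\rmd P_\theta=\bar w<1$. Thus $\dot V(\theta)<0$ by \eqref{eq:rays}. Moreover, \eqref{eq:radial} excludes critical points other than $0$, so Lemma~\ref{lem:stab} applies for every $c$.
\qed\end{proof}

Theorem~\ref{thm:global} covers every convex $h\in\Cone$ with a unique minimum point $\xstar$, since then $(x-\xstar)^\tp\nabla h(x)\geq h(x)-h(\xstar)>0$ for $x\neq\xstar$. If \eqref{eq:radial} holds only near $\xstar$, the far part of a ray may contribute with the wrong sign. The Gaussian density is exponentially smaller there than on the near part, and this gives the local result.

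\begin{theorem}\label{thm:local}
Assume \asm{B1} and \asm{B2}. Let $f=g\circ h$, where $g$ is strictly increasing and $h\in\Cone$ has level sets of Lebesgue measure zero.
\begin{enumerate}
\item[\textnormal{(i)}] Suppose that $h\in\Ctwo$ and that $\xstar$ is a critical point with positive definite Hessian $A$ or, more generally, that \eqref{eq:radial} holds for all $x\neq\xstar$ near $\xstar$. Then $(\xstar,0)$ is locally asymptotically stable. In particular, all solutions of \eqref{eq:ode} starting sufficiently near it converge to it.
\item[\textnormal{(ii)}] If $\nabla h(\bar x)\neq0$, then no solution of \eqref{eq:ode} converges to $(\bar x,0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (ii) is immediate from Lemma~\ref{lem:slope}. For (i), note that in the $\Ctwo$ case $x^\tp\nabla h(x)=x^\tp Ax+o(\norm{x}^2)$. So in either case we can fix $r>0$ such that \eqref{eq:radial} holds for $0<\norm{x}\leq4r$. By Lemma~\ref{lem:stab}, it suffices to show that $\dot V(\theta)<0$ for all $\theta\in\Theta$ near $(0,0)$.

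Let $\norm{m}\leq r$ and $d\,v\leq12r^2$. For $\norm{x}\geq4r$ we have $x^\tp(x-m)\geq12r^2$, so $k_u'\leq0$ on $[4r,\infty)$ by \eqref{eq:k}. Since $\omega_u\leq1$, this interval contributes at least $-k_u(4r)$ to $I(u)$. On $[0,4r]$, where $\omega_u$ is non-negative and non-increasing, we integrate by parts. Dropping the boundary term and the integral over $[r,4r]$, which are both non-negative, we get
\begin{equation}\label{eq:split}
I(u)\geq\int_0^r k_u\,(-\rmd\omega_u)-k_u(4r)\enspace.
\end{equation}
Put $M=(2\pi v)^{-d/2}=\max p_\theta$. We have $\norm{su-m}\leq2r$ for $s\leq r$, while $\norm{4ru-m}\geq3r$. Hence
\[
k_u(s)\geq M s^de^{-2r^2/v}\quad(0\leq s\leq r)\ ,\qquad k_u(4r)\leq M(4r)^de^{-9r^2/(2v)}\enspace.
\]
Integrating by parts once more and using $M\geq p_\theta$,
\[
M\int_0^rs^d\,(-\rmd\omega_u)\geq d\int_0^r\bigl(\omega_u(s)-\omega_u(r)\bigr)\,p_\theta(su)\,s^{d-1}\,\rmd s\enspace.
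\]
Insert these three bounds into \eqref{eq:split} and integrate over $u$. By \eqref{eq:mean} and $0\leq W_\theta\leq1$,
\begin{equation}\label{eq:final}
\begin{split}
e^{2r^2/v}\int_\Sph I(u)\,\rmd u\geq{}& d\,\Bigl(\bar w-P_\theta[x:\norm{x}>r]-\max_{\norm{x}=r}W_\theta(x)\Bigr)\\
&-|\Sph|\,(4r)^d\,(2\pi v)^{-d/2}\,e^{-5r^2/(2v)}\enspace.
\end{split}
\end{equation}

Now let $\theta\to(0,0)$ with $r$ fixed. The last term of \eqref{eq:final} tends to $0$. The $P_\theta$-probability of every neighborhood of $0$ tends to $1$, so $P_\theta[x:\norm{x}>r]\to0$. Finally, $b:=\min_{\norm{x}=r}h(x)$ exceeds $h(0)$ by \eqref{eq:radial}, so $\{h\leq b\}$ is a neighborhood of $0$ and
\[
\max_{\norm{x}=r}W_\theta(x)=w\bigl(P_\theta[y:h(y)\leq b]\bigr)\longrightarrow w(1)=0\enspace.
\]
The right-hand side of \eqref{eq:final} thus tends to $d\,\bar w>0$. By \eqref{eq:rays}, $\dot V(\theta)<0$ for all $\theta\in\Theta$ near $(0,0)$.
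\qed\end{proof}

Theorem~\ref{thm:local} allows degenerate minima. It applies, for example, when $h(x)=\sum_ix_i^4$ near $\xstar=0$.

\begin{remark}
The choice of $V$ has a geometric explanation, which the proofs do not use. The field $F(\theta)$ is the natural gradient $\mathcal{I}_\theta^{-1}\nabla J(\theta)$ of $J(\theta')=\int W_\theta\,\rmd P_{\theta'}$, where $\mathcal{I}_\theta=\operatorname{diag}\bigl(I_d/v,\ d/(2v^2)\bigr)$ is the Fisher matrix \cite{Ollivier2017}. The dilations $x\mapsto\lambda x$ move $\theta$ with velocity $\xi=(m,2v)$ at $\lambda=1$, and $v\,\mathcal{I}_\theta\,\xi=(m,d)=\nabla V$. Consequently
\[
\dot V(\theta)=v\,\xi^\tp\nabla J(\theta)=v\,\frac{\rmd}{\rmd\lambda}\Big|_{\lambda=1}\int W_\theta(\lambda x)\,P_\theta(\rmd x)\enspace.
\]
For a Lipschitz $W_\theta$ this equals $v\int x^\tp\nabla W_\theta(x)\,P_\theta(\rmd x)$. The integration by parts in \eqref{eq:rays} is thus the classical Gaussian one (Stein's identity \cite{Stein1981}), carried out ray by ray so that $W_\theta$ need not be differentiable.
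\end{remark}

\section{Conclusion}

We have reproved the global and the local convergence theorems of \cite{AAH2012} from the single identity \eqref{eq:rays}, using integration by parts and dominated convergence. The assumptions have separate roles. Assumption \asm{B1} and the growth of the objective along rays make $V$ decrease, and \asm{B2} prevents the variance from collapsing on a slope. The quadratic form and the Hessian serve only to check \eqref{eq:radial}. Like the original theorems, the results concern the continuous time model and give no rate of convergence.

\end{document}
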